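# The Tricritical Point of Random 2+p-SAT Is of Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The satisfiability threshold $\alpha_c(p)$ of random 2+p-SAT follows the 2-SAT line $1/(1-p)$ up to a tricritical value $p_0$ and lies below it afterwards. We give an exact variational formula for $p_0$: the ratio $p_0/(1-p_0)$ is the best constant in an inequality between the cavity energies of three small constraints. We then prove that the threshold leaves the 2-SAT line more slowly than any power: $0<1/(1-p)-\alpha_c(p)=O((p-p_0)^k)$ for every $k$ as $p\downarrow p_0$. The quadratic law predicted by Landau theory therefore fails. No hypothesis on replica symmetry or its breaking is used.

## I. Introduction

Random instances of the satisfiability (SAT) problem turn abruptly from satisfiable to unsatisfiable as the number $\alpha$ of clauses per variable grows. For clauses of length two the threshold is $\alpha=1$ [1]. For longer clauses its existence was recently proved by Carenini, and Panchenko has identified it through the zero-temperature Mézard–Parisi formula [2].

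The 2+p-SAT model mixes a fraction $p$ of 3-clauses with 2-clauses. It has served to relate the nature of the transition to the cost of search [3]. Its threshold equals $1/(1-p)$ up to a value $p_0$, which replica theory describes as a tricritical point between a continuous and a discontinuous transition. Here we define $p_0$ as the point where the threshold leaves that line.

Monasson and Zecchina [4] found $2/5\le p_0\le0.416$ in the replica symmetric (RS) approximation. Their estimate converged very slowly as finer effective fields were allowed, and they left open the effect of replica symmetry breaking. A later variational calculation gave $2/5$ [5]. Rigorously, Achlioptas, Kirousis, Kranakis and Krizanc [6] proved $2/5\le p_0\le0.695$, and Achlioptas and Menchaca-Mendez [7] lowered the upper bound to about $1/2$.

We characterise $p_0$ exactly and study the threshold next to it. Let $1-\epsilon$ be the density of 2-clauses and $\eta$ the excess density of 3-clauses over its tricritical value. A Landau energy $-\epsilon b^2+\eta b^3-b^4$ in the frozen fraction $b$ puts the threshold at $\epsilon\propto\eta^2$. We show that the true $\epsilon$ is smaller than every power of $\eta$.

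The proof uses scale invariance. A power law would confine the order parameter to a limited range of scales. Two rescaled copies of it would then disagree about which of two constraints is cheaper. Some variables of a random formula have to choose between exactly these constraints, and each copy rules out one of the two choices.

We use the interpolation method [8], the Aizenman–Sims–Starr scheme [9] and a form of stochastic stability [10]. Section II states the results, Section III develops the cavity formalism, and Section IV analyses the critical region. The Appendix passes from vanishing energy to satisfiability. For pure K-SAT that step is proved in [2] by a different argument.

## II. The 2+p-SAT model and the results

A formula has $N$ variables and $\alpha N$ independent uniformly random clauses. A fraction $p<1$ of them have length three and the others length two. Let $\alpha_c(p)$ be the supremum of the $\alpha$ at which the formula is satisfiable with probability tending to one (w.h.p.). By [1], $\alpha_c(p)\le1/(1-p)$.

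Picture a large formula and a sequence of random literals, called *legs*. Our order parameter records the energy needed to make each finite set of legs true.

**Definition.** A *landscape* is a random nondecreasing function $H$ on the finite subsets of $\{1,2,\dots\}$ with the following properties.

1. $H(\emptyset)=0$ and $\mathbb EH(\{1\})<\infty$.
2. Its law is invariant under permutations of the legs.
3. (*Stability.*) Let $\chi$ be a *penalty*, that is, a nonincreasing function from the subsets of $[k]$ to $[0,\infty]$ with $\chi([k])=0$. Then
$$J\mapsto\min_{I\subset[k]}\,[H(I\cup(J+k))+\chi(I)]-\min_{I\subset[k]}\,[H(I)+\chi(I)]\tag{1}$$
has the same law as $H$.

The RS theory corresponds to $H(I)=\sum_{i\in I}h_i$ with i.i.d. $h_i\ge0$.

A *constraint* $C$ is a monotone Boolean function of finitely many legs which holds when all of them are true. Its *price* is $F(C)=\mathbb E\min\{H(I):I\text{ satisfies }C\}$. For three distinct legs $a,b,c$, put
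$$\Delta_0=\inf_H\ \frac{2F(a\vee b)-F(a\vee(b\wedge c))}{F(a\vee b\vee c)},\qquad p_0=\frac{\Delta_0}{1+\Delta_0}.\tag{2}$$
The infimum is over all landscapes with nonzero denominator.

**Theorem.**

(i) $\alpha_c(p)=1/(1-p)$ *if and only if* $p\le p_0$. *For* $p>p_0$ *the formula is unsatisfiable w.h.p. at some* $\alpha<1/(1-p)$.

(ii) *For every* $k$, *as* $p\downarrow p_0$,
$$0<\frac1{1-p}-\alpha_c(p)=O\big((p-p_0)^k\big).$$

We work with Poisson$((1-\epsilon)N)$ 2-clauses and Poisson$(\Delta N)$ 3-clauses, all literals being independent and uniform. Let $E_{GS}$ be the least number of violated clauses, and let $e(\epsilon,\Delta)=\limsup\mathbb EE_{GS}/N$. We prove three statements.

- **(A)** If $\Delta>\Delta_0$ and $\epsilon>0$ is small enough, then $\liminf\mathbb EE_{GS}/N>0$.
- **(B)** $e(0,\Delta_0)=0$.
- **(C)** For each integer $k\ge1$, $e(\eta^k,\Delta_0+\eta)=0$ for all small $\eta>0$.

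These imply the Theorem. The variance of $E_{GS}$ is $O(N)$, so (A) gives a linear number of violated clauses w.h.p. By the Appendix, $e(\epsilon,\Delta)=0$ with $0<\epsilon<1$ gives satisfiability w.h.p. at all smaller densities. The Poisson counts concentrate and only $O(1)$ clauses repeat a variable on average, so both conclusions transfer to the original model. For (ii), take $\eta=p/(1-p)-\Delta_0$.

Below, $K$ and $c$ denote positive constants that may change from line to line.

## III. Statistical mechanics analysis

### A. States and fields

A *state* is a level set $S_t=\{I:H(I)\le t\}$. Let $\pi=\int_0^\infty\mathrm{Law}(S_t)\,dt$. Integrals written without a measure are taken against $\pi$.

A constraint $C$ *kills* $S$ if no member of $S$ satisfies it, and *spares* $S$ otherwise. Thus $F(C)=\pi(C\text{ kills }S)$. If $C$ spares $S$, let $S|C$ consist of the sets $J$ of other legs such that $I\cup J\in S$ for some $I$ satisfying $C$. Stability gives, for $\Psi\ge0$,
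$$\int\mathbf 1[C\text{ spares }S]\,\Psi(S|C)=\int\Psi .\tag{3}$$
In particular, prices add over conjunctions on disjoint legs.

The *kill frequency* $q_C(S)$ is the limiting fraction of copies of $C$, placed on disjoint legs, that kill $S$. We use de Finetti's theorem in its form for exchangeable arrays [11]. These limits exist. Conditionally on all of them, disjoint sets of legs are independent and $C$ kills with probability $q_C$. Hence kill frequencies multiply over disjunctions on disjoint legs. For a random constraint, $q_C$ and $F(C)$ include the average over $C$.

A *test function* is a bounded, nonnegative, nondecreasing function $\Psi$ of finitely many kill frequencies. It satisfies $\Psi(S|C)\ge\Psi(S)$. We write $f\prec f'$ if $\int\Psi f\le\int\Psi f'$ for every test function.

A *field* is a random pair $(C,C^*)$ of constraints, of finite mean size, such that $C^*$ implies $C$. It defines a new type of leg. Place independent copies on disjoint legs, impose each $C$, and call a copy true when its $C^*$ holds. By stability, imposing more copies does not change the joint law of the energies of the earlier ones. The new legs therefore form a landscape, jointly with the old legs and with those of other fields.

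We denote a field and the kill frequency of its legs by the same letter $w$, so that
$$\int\Psi w=\mathbb E\int\Psi(S|C)\,\mathbf 1[C\text{ spares }S,\ C^*\text{ kills }S].\tag{4}$$
Fields may have any finite total mass, so we can add them and multiply them by positive numbers. The product $ww'$ is the disjunction of independent copies.

The original legs are the field $y$, and $M_j=\int y^j$. For $\lambda\le1$, the field $\lambda y$ describes the landscape in which each leg is replaced by the constant "true" with probability $1-\lambda$.

### B. Correlation inequalities

If $w$ is a field and $w\prec f$, then
$$\int\phi(w)\le\int\phi(f)\tag{5}$$
for every convex nondecreasing $\phi$ with $\phi(0)=0$. Indeed $\phi(f)\ge\phi(w)+\phi'(w)(f-w)$, and $\phi'(w)$ is a test function.

**Lemma 1.** *Let $w=(C,C^*)$, and suppose that $C\wedge X_1\wedge\dots\wedge X_n$ implies $C^*$, where each $X_i$ is a disjunction of legs. The $X_i$ may share legs with $C$ and with one another. Then $w\prec\sum_iq_{X_i}$.*

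*Proof.* Put $C_i=C\wedge X_1\wedge\dots\wedge X_i$, and split (4) according to the first $i$ for which $C_i$ kills $S$. Let $C'$ be $C_{i-1}$ with the legs of $X_i$ set to false.

On this event, a member of $S$ satisfying $C_{i-1}$ contains no leg of $X_i$. Hence $C'$ spares $S$, $X_i$ kills $S|C'$, and $\Psi(S|C)\le\Psi(S|C_{i-1})=\Psi(S|C')$. By (3), the event contributes at most $\int\Psi q_{X_i}$. ∎

For a field $z$, let $A(z)$ be the conjunction of a Poisson family of legs with intensity $z$, and write $q_z=q_{A(z)}$. Then
$$1-e^{-z}\le q_z\prec z .\tag{6}$$
Iterating gives $q_z^j\prec z^j$.

For fields $a,b$ of mass one, let $\xi_{ab}$ be the frequency with which two legs kill together although neither kills alone. Thus $q_{a\wedge b}=a+b-ab+\xi_{ab}$.

**Lemma 2.** $\xi_{ab}\prec ab$, $\ \int\xi_{ab}^2\le\int ab^2$, *and* $\int\xi_{aa}^2\le2\int a^4$.

*Proof.* The first claim is $q_{a\wedge b}\prec a+b$.

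Let $d$ be the increase of $b$ when one leg of type $a$ is imposed, with $d=0$ if that leg kills. Let $\langle\cdot\rangle$ be the mean given the kill frequencies, so that $\langle d\rangle=\xi_{ab}$. Equation (3) with $\Psi=b^j$ reads
$$\int\langle(b+d)^j-b^j\rangle=\int ab^j .\tag{7}$$
The case $j=2$ and Jensen's inequality give the second claim.

Now let $b=a$. Join two legs when they kill together but not separately. This graph has edge density $\xi=\xi_{aa}$, and the imposed leg has degree $d$. Let $d_2$ be the density of two-edge paths starting at that leg. Then $\langle d_2\rangle=\langle d^2\rangle$. Also $\langle dd_2\rangle\le\langle d^3\rangle$, as one sees by applying $2dd'\le d^2+d'^2$ to the ends of the middle edge of a three-edge path.

If the imposed leg spares the state, every edge with no endpoint adjacent to it remains an edge. The new edge density is therefore at least $\xi-2d_2$. So (3) with $\Psi=a\xi$ gives
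$$\int a\xi\ \ge\ \int\big[(1-a)a\xi+\xi^2-2a\langle d^2\rangle-2\langle d^3\rangle\big].$$
Hence $\int\xi^2\le2\int\langle3a^2d+3ad^2+d^3\rangle$, which equals $2\int a^4$ by (7). ∎

The next lemma says that the freedom to discard half of a family of constraints does not remove its cost.

**Lemma 3.** *There is an absolute $c>0$ with the following property. Let $w$ have mass one, let $\pi(w\ge0.8)\ge\mu>0$, and put $\Lambda=\log^2(2+\mu^{-1}\int w)$. For $n\ge\Lambda/c$, requiring at least half of $n$ legs of type $w$ to be true has price at least $cn\mu/\Lambda$.*

*Proof.* Let $T_n$ require at least $(\frac12-n^{-1/4})n$ of the legs to be true. Split the legs at random into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.

By Hoeffding's inequality, a given set satisfying $T_n$ satisfies $T_{n_1}\wedge T_{n_2}$ except with probability $Ke^{-c\sqrt n}$. Moreover $T_{n_1}\wedge T_{n_2}$ can kill only the states killed by the conjunction of all $n$ legs, and these have measure $n\int w$. Therefore
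$$F(T_n)\ge F(T_{n_1})+F(T_{n_2})-Kne^{-c\sqrt n}\int w .$$
Iterate until all parts have sizes $m\in[r,2r)$. For large $r$, $T_m$ kills whenever more than $3m/4$ of its legs kill individually, so $F(T_m)\ge\mu/2$. We obtain
$$F(T_n)/n\ge\mu/4r-Ke^{-c\sqrt r}\int w.$$
Take $r$ to be a large multiple of $\Lambda$. ∎

### C. Averaging over the clauses

Given $\epsilon$, $\Delta$ and a field $y$, put $\beta=3\Delta/2$ and $z=(1-\epsilon)y+\beta y^2$. A *port* is an independent copy of $A(z)$. It represents what the clauses containing a literal demand when that literal is false. Define
$$V(z)=\int q_z^2,\qquad W=(1-\epsilon)M_2+2\Delta M_3,\qquad\Phi(y)=V(z)-W .$$
Thus $V(z)$ is the price of a new variable, and $\Phi$ is the Bethe energy.

Let $V'(z)w$ be the derivative of $V$ in the direction of a field $w$, and set
$$\rho(w)=\tfrac12V'(z)w-\int yw .$$
This measures the failure of the self-consistent equation. To see why, let $C[a]$ be a constraint with a distinguished leg, such that $w=(C[\text{true}],C[\text{false}])$ is a field. Replace $a$ by a literal of a new variable with ports $A$ and $B$. Then
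$$F\big(C[A]\wedge(A\vee B)\big)=F(C[a])+V(z)+\rho(w).\tag{8}$$
Indeed, after subtracting $F(C[\text{true}])$, the left side is $F(A\vee(B\wedge w))=V+\frac12V'w$, while $F(C[a])$ becomes $\int yw$.

We need slightly more general formulas. A *base* on $n$ variables is a nonempty set $\Sigma$ of truth assignments to $2n$ literals, not necessarily consistent ones. Add Poisson$((1-\epsilon)n)$ random 2-clauses and Poisson$(\Delta n)$ random 3-clauses. Let $E(\Sigma)$ be the least number of them violated by a member of $\Sigma$.

Give each literal a port. Let $\hat\Sigma$ be the constraint that, for some member of $\Sigma$, the ports of all false literals hold. Call a landscape *Lipschitz* if adding one leg to $I$ raises $H(I)$ by at most one.

**Proposition 4.** *For every Lipschitz landscape, $\mathbb EE(\Sigma)\ge F(\hat\Sigma)-nW$.*

*Proof.* Put $\nu_2=1-\epsilon$ and $\nu_3=\Delta$. At time $s\in[0,1]$, for $j=2,3$, use Poisson$(s\nu_jn)$ ordinary $j$-clauses. Use also Poisson$((1-s)j\nu_jn)$ clauses made of one random literal and $j-1$ fresh legs.

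Let $G(s)$ be the mean minimum, over $\Sigma$ and over sets $I$ of true legs, of $H(I)$ plus the number of violated clauses. Then $G(1)=\mathbb EE(\Sigma)$, and $G(0)=F(\hat\Sigma)$ by the Lipschitz property.

Consider the configurations within $t$ of the minimum. Let $x_t$ and $y_t$ be the fractions of literals and of fresh legs that are false in all of them. By stability, $\mathbb E\int_0^1y_t^j\,dt=M_j$. Poisson differentiation and convexity give
$$G'(s)=n\sum_j\nu_j\,\mathbb E\int_0^1(x_t^j-jx_ty_t^{j-1})\,dt\ \ge\ -n\sum_j(j-1)\nu_jM_j=-nW.\qquad∎$$

**Proposition 5.** *Let $\Gamma$ be a random base on $v\geq1$ variables, with $\mathbb Ev^2<\infty$, whose assignments make at most half of the literals false. Let $\Sigma_N$ be the product of $N$ independent copies. If $\limsup\mathbb EE(\Sigma_N)/N>0$, then some Lipschitz landscape with $y\le\frac12$ has*
$$\mathbb E\,[F(\hat\Gamma)-vW]>0 .$$
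*When $\Gamma$ is one ordinary variable, this says $\Phi(y)>0$, and the landscape also has $\rho(w)\ge0$ for every field $w$.*

*Proof.* Take independent uniform literals $\ell_1,\ell_2,\dots$ in the system with $n$ copies. Let $H_n(I)$ be the increase of the ground state energy caused by the unit clauses $\ell_i$, $i\in I$. A penalty acts by adding $\min_I[\chi(I)+\#\{i\in I:\ell_i\text{ false}\}]$ to the energy. This transforms $H_n$ as in (1).

Enumerate the rational-valued penalties $\chi_j$, with $k_j$ legs each. Add Poisson$(2^{-j}\sqrt N/k_j^2)$ copies of $\chi_j$ on independent random literals. Mean energies change by at most $\sqrt N$. So, along a sequence of $N$, there is $n\in[N^{3/4},N]$ at which passing from $n$ to $n+1$ copies raises the mean energy by at least $c$.

Along a subsequence, $H_n$ converges in law to an exchangeable Lipschitz $H$. One more copy of $\chi_j$ changes the law of the system by $o(1)$ in total variation. Hence $H$ is stable under rational penalties, and by approximation under all penalties. At most half of the literals are false in a ground state, so $y\le\frac12$.

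Delete the last copy of $\Gamma$ from the larger system, together with everything that meets it. Given that copy, the remainder is within $o(1)$ of the smaller system in total variation. Up to $o(1)$ in mean energy:

- the larger system is recovered by imposing $\hat\Gamma$ on fresh legs;
- the smaller system is recovered by adding Poisson$((1-\epsilon)v)$ 2-clauses and Poisson$(2\Delta v)$ 3-clauses.

The energy increment therefore tends to $\mathbb E[F(\hat\Gamma)-vW]$.

For the last claim, note that the larger system also has limit $H$, by stability. When computing its price for $C[a]$, symmetry lets us place $a$ on the last variable. Forbidding $a$ to be true when its literal is false can only raise that price. It turns the limit into $F(C[A]\wedge(A\vee B))-V$. Now (8) gives $\rho(w)\ge0$. ∎

## IV. Analysis of the critical region

### A. Upper bound on the tricritical point

The numerator in (2) equals $\omega=\int(y^3-y\xi_{yy})$, and the denominator equals $M_3$. Hence $0\le\Delta_0\le1$.

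Let $\Delta>\Delta_0$, and choose a landscape with $\omega<\Delta M_3$. We may assume it is Lipschitz. Indeed, $\min_{J\subset I}[H(J)+m|I\setminus J|]$ is a landscape whose prices converge to those of $H$ as $m\to\infty$, and we can divide it by $m$.

At $\epsilon=0$, the Poisson series for the port of $\lambda y$ gives
$$q_z=\lambda y+\lambda^2\big(\beta y^2+\tfrac12\xi_{yy}-\tfrac12y^2\big)+O(\lambda^3)\quad\text{in }L^2(\pi).$$
It follows that
$$\Phi(\lambda y)=\lambda^3(\Delta M_3-\omega)+O(\lambda^4).$$
This is positive for small $\lambda$, and remains so for small $\epsilon>0$. Proposition 4 proves (A).

By [6], the formula with $p=2/5$ is satisfiable w.h.p. for every $\alpha<5/3$. Together with (A), this gives $2/3\le\Delta_0\le1$.

### B. Lower bound on the tricritical point

For any field $z$, put $q_j=q_{z/2^j}$ and $r_j=q_{j-1}-2q_j$. The constraint $A(z/2^{j-1})$ is the conjunction of two copies of $A(z/2^j)$. Regard these copies as legs. Then (2) and Lemma 2 give
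$$\omega_j:=-\int q_jr_j\ge\Delta_0\int q_j^3,\qquad\int r_j^2\le3\int q_j^4 .$$
By (6), $4^j\int q_j^2\to\int z^2$. Telescoping yields
$$V(z)=\int z^2-\sum_{j\ge1}4^{j-1}\Big(4\omega_j-\int r_j^2\Big).\tag{9}$$

**Lemma 6.** *There is $c>0$ such that, for $0\le\epsilon\le c$, $|\Delta-\Delta_0|\le c$ and $y\le\frac12$,*
$$\Phi(y)\le(\Delta-\Delta_0)M_3-c\,(\epsilon M_2+M_4).$$

*Proof.* Here $z\le0.9$, so (5) and (6) give $q_j\le0.45$ for $j\ge1$. On that range $f(q)=4\Delta_0q^3-3q^4$ is increasing. The bracket in (9) is therefore at least $\int f(1-e^{-x})$, with $x=z/2^j$.

The powers of $(1-e^{-x})/x$ are Laplace transforms, so their Taylor polynomials bound them alternately:
$$(1-e^{-x})^3\ge x^3-\tfrac32x^4+\tfrac54x^5-\tfrac34x^6,\qquad(1-e^{-x})^4\le x^4-2x^5+\tfrac{13}6x^6 .$$
Put $\beta_0=3\Delta_0/2\in[1,\frac32]$. Summing over $j$ gives $V(z)\le\int[z^2-\Delta_0z^3+a(z)z^4]$, where
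$$a(z)=\frac{\beta_0}3+\frac14-\Big(\frac{5\beta_0}{42}+\frac3{14}\Big)z+\Big(\frac{\beta_0}{30}+\frac{13}{120}\Big)z^2 .$$

First take $\epsilon=0$ and $\Delta=\Delta_0$. With $s=\beta_0/(1+\beta_0y)$, direct expansion gives
$$y^2+2\Delta_0y^3=z^2-\Delta_0z^3+\tilde az^4,\qquad\tilde a=s^2-s^4y^2/3 .$$
We claim that $a(z)<\tilde a$. Since $a$ decreases on $[0,1]$ and $z\ge y+y^2$,
$$a(z)\le\frac{\beta_0}3+\frac14-\frac9{40}(y+y^2).$$
Also $\partial\tilde a/\partial\beta_0=2\beta_0(1-\frac23s^2y^2)/(1+\beta_0y)^3>\frac13$. So it suffices to compare $\tilde a$ with this upper bound at $\beta_0=1$.

There, with $u=1+y$, we have $u^2\tilde a\ge26/27$. The function $u^2[\frac7{12}-\frac9{40}u(u-1)]$ increases on $[1,\frac32]$ and ends below $0.94$. This proves the claim.

We have bounded $\Phi$ by the integral of a polynomial in $y$, and this polynomial is at most $-cy^4$ when $\epsilon=0$ and $\Delta=\Delta_0$. For nearby parameters its quadratic coefficient is $-\epsilon(1-\epsilon)$ and its cubic coefficient is $\Delta-\Delta_0+O(\epsilon)$. Its higher terms sum to at most $-cy^4/2$. The term $O(\epsilon)y^3$ is absorbed by the quadratic and quartic terms. ∎

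Lemma 6 and Proposition 5 prove (B). This completes part (i) of the Theorem.

### C. Rescaling the order parameter

Define $U(z)=\int z^2-\Delta_0\int z^3-V(z)$. By (6) and (9), $U(z)=D(z)+O(\int z^4)$, where
$$D(z)=\sum_{j\ge1}4^j\Big(\omega_j-\Delta_0\int q_j^3\Big).$$
Every term of this series is nonnegative, so $0\le D(z/2)\le D(z)/4$. Hence, whenever $\lambda\le1$ is a power of $\frac12$,
$$-K\int z^4\le U(\lambda z)\le U(z)+K\int z^4 .\tag{10}$$

Call a field $w$ *admissible* for $y$ if $\int w^j\le M_j$ for $j=2,3,4$.

**Lemma 7.** *In the range of Lemma 6, for admissible $w$ and $0\le s\le1$, we have $U'(y)w=O(M_3)$ and*
$$U(y+sw)=U(y)+sU'(y)w+O(s^2M_3),\tag{11}$$
$$\Phi(y)=-U(y)+(\Delta-\Delta_0)M_3+O(\epsilon M_2+M_4),\tag{12}$$
$$2\rho(w)=-U'(y)w+O\big(|\Delta-\Delta_0|M_3+\epsilon M_2+\sqrt{M_3M_4}\big).\tag{13}$$

*Proof.* Let $z$ be any field, $A=A(z)$ and $q=q_z$, and let $w$ have mass one. The derivative of $q$ in the direction $w$ is $\dot q=w-qw+\xi_{Aw}$. Lemma 2 and (6) give
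$$V'(z)w=2\int q\dot q=2\int zw+O\Big(\int z^2w\Big),$$
as well as $\int\dot q^2=\int w^2+O(\int zw^2)$. Further,
$$\int q\ddot q=\mathbb E\int q(S)\,\mathbf 1[A\text{ spares }S]\,(\xi_{ww}-w^2)(S|A).$$
By $q(S)\le q(S|A)$, equation (3) and Lemma 2, this is at most $2\int zw^2$ in absolute value. Homogeneity and polarisation now give, for all fields $w,w'$,
$$V''(z)(w,w')=2\int ww'+O\Big(\big(\textstyle\int zw^2\int zw'^2\big)^{1/2}\Big).$$
The bound on $U'$ and (11) follow by Hölder's inequality. For (12) and (13), integrate the formulas for $V'$ and $V''$ from $(1-\epsilon)y$ to $y$, and from $(1-\epsilon)y$ to $(1-\epsilon)y+\beta y^2$. ∎

Suppose now that (C) fails for some $k$. Along a sequence $\eta\to0$, Proposition 5 supplies a landscape $y_*$ at the parameters $(\eta^k,\Delta_0+\eta)$. Write $M_j^*$ for its moments. By Lemma 6 and (12), $M_3^*>0$ and
$$\eta^kM_2^*+M_4^*\le K\eta M_3^*,\qquad U(y_*)\le K\eta M_3^* .\tag{14}$$
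Since $\rho\ge0$, (13) gives $U'(y_*)w\le K\sqrt\eta\,M_3^*$ for every admissible $w$.

**From now on** ports, $\Phi$ and $\rho$ refer to the parameters
$$\epsilon=0,\qquad\Delta=\Delta_0-\theta,\qquad\theta=\eta^{2/3}.$$
We also put $\kappa=\eta^{1/2}$, and we take $\eta$ small.

**Lemma 8.**

(a) *For every $y\le\frac12$ and every admissible $w$, we have $\Phi(y)\le0$ and $\Phi(y)+\kappa\rho(w)\le0$.*

(b) *Let $y=\lambda y_*$, where $\lambda\le1$ is a power of $\frac12$. Then $\Phi(y)\ge-K\theta M_3^*$, and $\rho(w)\ge-K\kappa M_3^*$ for every admissible $w$.*

*Proof.* (a) Lemma 6 gives $\Phi\le-\theta M_3-cM_4$. Suppose that $\Phi+\kappa\rho(w)>0$. As $\rho(w)=O(M_3)$, we get $M_4\le K\kappa M_3$. Then (12) gives $U(y)\le K\kappa M_3$.

By (10), $U(y+\sqrt\kappa\,w)\ge-KM_4$. So (11) and (13) give $\rho(w)\le K\sqrt\kappa\,M_3$. Thus $0<(-\theta+K\kappa^{3/2})M_3$, which is false for small $\eta$.

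(b) By (10) and (14), $|U(y)|\le K\eta M_3^*$. With (12), this bounds $\Phi$.

The field $w/\lambda$ is admissible for $y_*$, so (11) gives $U(y_*+\kappa w/\lambda)\le K\eta M_3^*$. By (10), $U(y+\kappa w)\le K\eta M_3^*$. Applying (11) at $y$ gives $U'(y)w\le K\kappa M_3^*$, and (13) concludes. ∎

### D. Two competing scales

For $3<\gamma\le3+1/(100k)$, let $u(\gamma)$ maximise $u^\gamma\pi(y_*\ge u)$, and let $m(\gamma)$ be the maximum. The function $u(\gamma)$ is nondecreasing. Splitting $M_3^*$ at $y_*=\eta^k$ gives
$$M_3^*\le\eta^kM_2^*+K_\gamma\,m(\gamma)\,\eta^{-0.01}.$$
By (14), therefore,
$$u(\gamma)^3\,\pi(y_*\ge u(\gamma))\ge c_\gamma\,\eta^{0.01}M_3^* .\tag{15}$$
Comparing this with the bounds on $M_2^*$ and $M_4^*$ shows that $\eta^k\le u(\gamma)\le\sqrt\eta$.

Fix $100k+1$ such exponents. Two consecutive ones, $\gamma_1<\gamma_2$, satisfy $u(\gamma_2)\le\eta^{-0.01}u(\gamma_1)$. Passing to a subsequence, we may take them independent of $\eta$.

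Let $R$ be a large constant, and put $u_1=u(\gamma_1)$. Choose a power $\lambda$ of $\frac12$ such that $g=u_2=\lambda u(\gamma_2)$ satisfies $R\le u_1/g<2R$. Consider the two Lipschitz landscapes $y_1=y_*$ and $y_2=\lambda y_*$. With $\mu_i=\pi(y_i\ge u_i)$, we have
$$\pi(y_i\ge u)\le\mu_i\,(u_i/u)^{\gamma_i}\ \text{ for all }u>0,\qquad g^3\mu_i\ge c_R\,\eta^{0.04}M_3^* .\tag{16}$$

An *atom* of scale $u$ is a conjunction of between $10/u$ and $20/u$ ports. A *piece* of scale $u$ is a disjunction of four such atoms. Let $X_1$ denote any conjunction of $n$ pieces of scale $u_1$, and $X_2$ any single piece of scale $u_2$. All ports are distinct. The next lemma says that $X_i$ is the expensive one in landscape $y_i$.

**Lemma 9.** *One can fix $R$ and $n$, independently of $\eta$, so that the following holds for $i=1,2$. Landscape $y_i$ has a set $\mathcal S_i$ of states, whose indicator is a test function, such that*
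$$\mu_i\le\pi(\mathcal S_i)<\infty,\qquad q_{X_i}\ge0.99\text{ on }\mathcal S_i,\qquad F(X_{3-i})\le0.01\,\pi(\mathcal S_i).$$

*Proof.* The constants in this proof do not depend on $R$ or $n$.

An atom has $q\prec40y_i/u$. Apply (5) with $\phi(x)=x^4$ on $[0,1]$, continued linearly, and use (16). This shows that a piece of scale $u$ has price at most $K\mu_i(u_i/u)^{\gamma_i}$. Its kill frequency exceeds $0.99$ on $\{y_i\ge u\}$. So $\mathcal S_2=\{y_2\ge u_2\}$ works as soon as $KnR^{-\gamma_2}\le0.01$.

In landscape $y_1$, let $q$ be the kill frequency of a conjunction of $m$ pieces of scale $u_1$ with atoms of the smallest size. Then $\int q\le Km\mu_1$. The disjunction of two such conjunctions makes at least half of $2m$ pieces true. Lemma 3 therefore gives $\int q^2\ge cm\mu_1$ for large $m$. It follows that $\pi(q\ge c)\ge cm\mu_1$.

Let $\mathcal S_1=\{q\ge c\}$ and $n=Jm$, where the constant $J$ satisfies $(1-c)^J\le0.01$. This works as soon as $KR^{\gamma_1}\le0.01\,cm$. Both requirements hold for $m=\lceil R^{(\gamma_1+\gamma_2)/2}\rceil$ and large $R$. ∎

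### E. A variable that chooses between the two scales

We next grow a typical fragment of the random formula around one variable. With a small but sufficient probability, its two values will demand $X_1$ and $X_2$. Put $L=\log(1/g)$, which is of order $\log(1/\eta)$, and fix a small $\sigma>0$.

**Lemma 10.** *For small $g$ there is a random base $\Gamma$, satisfying the conditions of Proposition 5, and an event called success, with the following properties.*

(a) *$\mathbb Ev\le L^K$, and success has probability at least $g^2L^{-K}$.*

(b) *In every landscape, $\mathbb EF(\hat\Gamma)=V(z)\,\mathbb Ev+\rho(\bar w)$, where $\bar w$ is a field and $gL^{-K}\bar w$ is admissible.*

(c) *On success, $v\le L/g^2$ and $\Gamma=\Gamma_1\cup\Gamma_2$, with*
$$X_i\wedge G\ \Rightarrow\ \hat\Gamma_i\ \Rightarrow\ X_i\qquad(i=1,2).$$
*Here $G$ is a conjunction of at most $K_0\sigma g^{-2}$ disjunctions of two ports and at most $K_0\sigma g^{-3}$ disjunctions of three ports. The constant $K_0$ does not depend on $\sigma$.*

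*Proof.* **The fragment.** Start from one variable $x$. To *explore* a literal $t$ is to attach Poisson$(1)$ clauses $t\to t'$ and Poisson$(\beta)$ clauses $t\to t'\vee t''$, all on new variables. Clauses of the first kind give the *children* of $t$, and those of the second kind give *pairs* $(t',t'')$. Negations of the new literals are never explored.

The literals $x$, $\bar x$ and the members of pairs are roots of *trees* of children. These are critical Galton–Watson trees. A literal is *below* $t$ if it is $t$ or descends from $t$ through children and pairs.

The base $\Gamma$ consists of the solutions of the fragment, modified by declaring $\bar t$ true for every explored $t$. For unexplored $t$, let $[t]$ be the port of $\bar t$. For explored $t$, let $[t]$ be the conjunction of $[t']$ over its children and of $[t']\vee[t'']$ over its pairs. Then
$$\hat\Gamma=\bigwedge_{\text{variables}}\big([t]\vee[\bar t]\big).\tag{17}$$
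Indeed, every true literal $t$ of a solution needs $[t]$. Conversely, we may set each new literal $t$ true exactly when $[t]$ holds.

Let $\Gamma_1$ and $\Gamma_2$ come from the solutions with $x$ true and with $x$ false. Then $\hat\Gamma_1=\hat\Gamma\wedge[x]$ and $\hat\Gamma_2=\hat\Gamma\wedge[\bar x]$.

**The order of exploration.** Let $\ell=\lfloor1/(gL)\rfloor$ and $h=\lfloor\sigma/g\rfloor$. A *race* on two roots explores their trees in parallel, generation by generation. It is *lost* as soon as one tree dies out, and *won* if both reach generation $\ell$.

To *branch $m$ times* from a tree of a won race, continue that tree to generation $3\ell$. Require it to be extinct by then and to carry at least $\ell^2$ pairs. Race its first $\ell^2$ pairs in turn until $m$ races are won, and require this to happen.

The procedure has three steps.

1. Race $x$ and $\bar x$, and require a win.
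2. Branch $n$ times from the tree of $x$ and once from the tree of $\bar x$. Then branch once from each tree of the races just won.
3. Continue each of the resulting $4n+4$ trees, for at most $h$ generations, until a generation has size at least $10/u$. Require this to happen, with size at most $20/u$. Here $u=u_1$ below $x$ and $u=u_2$ below $\bar x$.

Let $\Xi$ be the number of variables plus the sum, over all trees, of the squared height and the squared largest generation size. We stop when a requirement fails, or as soon as $\Xi>L/g^2$.

*Success* means that all three steps are completed, that $\Xi\le g^{-2}L^{-1/2}$ after step 2, and that step 3 creates at most $50h/g$ variables per tree.

**Proof of (a).** Let $Z_j$ be the generation sizes of a tree. We use the theorems of Kolmogorov and Yaglom [12]: $P(Z_j>0)\sim2/j$, and given survival $Z_j/j$ converges to an exponential law.

A race is won with probability of order $\ell^{-2}$. It explores on average at most $2\sum_{j<\ell}P(Z_j>0)=O(L)$ literals. Its duration $T$ has $\mathbb ET^2=O(L)$. Also $\mathbb EZ_T^2=1+\mathbb E\sum_{j<T}Z_j=O(L)$. By Doob's inequality, its mean contribution to $\Xi$ is $O(L)$. Given a win, that mean is $O(\ell^2)$, even if the trees are continued to generation $3\ell$. The stopping rule now gives $\mathbb Ev\le KL+K\ell^{-2}L/g^2\le L^K$.

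A surviving tree meets the requirements of branching with probability bounded below. For example, it may have $Z_\ell\in[100\ell,101\ell]$, stay within $50\ell$ of that size for $\ell$ generations, and die within $\ell$ more. The number of wins in $\ell^2$ races is asymptotically Poisson.

So, given step 1 and ignoring the cap on $\Xi$, step 2 is completed with probability at least $c$, with $Z_\ell\ge\ell$ in all $4n+4$ final trees. The conditional mean of $\Xi$ at that point is $O(\ell^2L)=O(g^{-2}L^{-1})$. By Markov's inequality, the bound on $\Xi$ costs only $o(1)$ in probability.

One literal has at least $10/u$ descendants after $h$ generations with probability at least $c/h$. Each tree in step 3 therefore reaches its target with probability at least $c/L$. Overshooting $20/u$, or creating too many variables, has probability exponentially small in $1/g$. This proves (a).

**A bound on $[t]$.** At any stage, $[t]$ is implied by the conjunction of the following:

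- the ports $[t']$ of the unexplored literals below $t$ that lie in the tree of $t$, or in a tree of a won or ongoing race;
- the disjunctions $[t']\vee[t'']$ of the unraced pairs below $t$.

This holds because the pair of a lost race can be satisfied through its extinct tree. Note also that a literal has at most $2h$ ancestors.

**Proof of (b).** Exploring $t$ reveals the clauses in the port $[t]$ and then replaces their legs, one at a time, by new variables. By (8), each replacement adds $V(z)+\rho(w)$ to the mean price. Let $\bar w$ be the expected sum of these fields $w$. This gives the identity in (b).

A leg of $[t]$ affects only the factors of (17) that belong to $t$ and its ancestors. So $C[\text{false}]$ is implied by $C[\text{true}]$ together with $[\bar s]$ for these literals $s$. Each $[\bar s]$ is a port, except when $s$ is $x$ or $\bar x$, where we use the bound just stated. Lemma 1 and the cap on $\Xi$ give
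$$w\prec KL\,(z/g+z^2/g^2).$$
Since $w\le1$, we may apply (5) with $\phi(x)=x^j$ on $[0,1]$, continued linearly. We get $\int w^j\le(KL/g)^jM_j$ for $j=2,3,4$. Minkowski's inequality and (a) finish the proof of (b).

**Proof of (c).** The last generations in step 3 give the atoms of $X_1$ and $X_2$. Thus $[x]$ implies $X_1$, and $[\bar x]$ implies $X_2$.

Put in $G$ the disjunctions of all unraced pairs. Then $X_1\wedge G$ implies $[x]$, and $X_2\wedge G$ implies $[\bar x]$. For each new literal $t$, also put in $G$ the terms of the bound on $[t]$, each enlarged by the port $[\bar t]$. Then $G$ implies every factor of (17) except that of $x$.

It remains to count. There are at most $K_0\sigma/g^2$ unraced pairs. Each has at most $2h$ ancestors, which bounds the number of terms with three ports. The terms with two ports come from:

- the unraced pairs and their members;
- the trees of lost races, giving at most $2g^{-2}L^{-1/2}$ terms;
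- the $O(1/g)$ ports of the atoms, each counted at most $2h+1$ times. ∎

### F. Proof of the infinite-order law

Let $\Sigma_N$ be the product of $N$ independent bases. Each is a copy of $\Gamma$ with probability $\kappa gL^{-K}$, with $K$ as in Lemma 10(b), and an ordinary variable otherwise. By Lemma 10, the functional in Proposition 5 for this mixture is
$$\bar v\,\Phi(y)+\kappa\rho(w),\tag{18}$$
where $1\le\bar v\le2$ and $w$ is admissible. By Lemma 8(a) it is never positive when $y\le\frac12$. Hence, for each fixed small $\eta$,
$$\mathbb EE(\Sigma_N)=o(N).\tag{19}$$

Let $\Sigma_N^i$ be the part of $\Sigma_N$ in which at least half of the successful copies use $\Gamma_i$. Then $\Sigma_N=\Sigma_N^1\cup\Sigma_N^2$. We show that landscape $y_i$ forces a linear energy on $\Sigma_N^i$.

Work in $y_i$, with a successful $\Gamma$. Since $X_{3-i}\wedge G$ implies $\hat\Gamma$, Lemma 1 gives
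$$\int_{\mathcal S_i}q_{\hat\Gamma}\le F(X_{3-i})+K_0\sigma\int_{\mathcal S_i}\Big(\frac{z^2}{g^2}+\frac{z^3}{g^3}\Big).$$
Split the last integral at $y_i=g$ and use (16), where $\gamma_i>3$. The integral is at most $K(\pi(\mathcal S_i)+\mu_i)$, with $K$ independent of $\sigma$. By Lemma 9 we can therefore fix $\sigma$ so that
$$\int_{\mathcal S_i}q_{\hat\Gamma}\le0.02\,\pi(\mathcal S_i).$$

Let $w_i$ be the field $(\hat\Gamma,\hat\Gamma_i)$, conditioned on success. The constraint $\hat\Gamma_i$ kills whenever $X_i$ does. So (4) gives
$$\int_{\mathcal S_i}w_i\ge(0.99-0.02)\,\pi(\mathcal S_i),\qquad\text{and hence}\qquad\pi(w_i\ge0.8)\ge\mu_i/2 .$$
Expanding $X_i\wedge G$ as a conjunction of disjunctions of at least two ports gives $\int w_i\le Kg^{-4}M_2^*$. By (14) and (16), this is at most $\eta^{-K}\mu_i$.

Lemma 3 now shows that, as $N\to\infty$, the majority condition in $\Sigma_N^i$ raises the mean price by at least $c\mu_i/L^2$ per successful copy. There are at least $N\kappa g^3L^{-K}$ such copies w.h.p. Without the majority condition, the mean price minus the term $W$ for each variable is $N$ times (18). By Lemma 8(b) and (16), the lower bound of Proposition 4 for $\Sigma_N^i$ has mean at least
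$$N\big(\kappa L^{-K}g^3\mu_i-K\theta M_3^*\big)\ \ge\ N\big(\eta^{0.55}-K\eta^{2/3}\big)M_3^* .$$
For small fixed $\eta$ this is a positive multiple of $N$.

That lower bound is a function of the $N$ bases, and it has variance $O(N)$ by the Efron–Stein inequality. Indeed, by the Lipschitz property, replacing one base changes it by at most a constant times the sizes of the old base, the new base and one successful copy. Given the bases, the variance of $E(\Sigma_N^i)$ is at most the mean number of clauses.

Therefore $E(\Sigma_N^1)$ and $E(\Sigma_N^2)$ both exceed a positive multiple of $N$ w.h.p. Their minimum is $E(\Sigma_N)$, which contradicts (19). This proves (C), and with it the Theorem. ∎

## V. Conclusion

Formula (2) locates the tricritical point whatever the pattern of replica symmetry breaking. On RS landscapes its ratio becomes
$$\frac23+\frac{\mathbb E\,(h_{(1)}+h_{(2)}-h_{(3)})_+}{3\,\mathbb E\,h_{(1)}},$$
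where $h_{(1)}\le h_{(2)}\le h_{(3)}$ are three independent effective fields in increasing order. The first term is the bound $p_0\ge2/5$ of [4]. The second term is unchanged when the fields are rescaled or made rarer. This is the scale invariance behind part (ii), and it suggests why a uniform grid of fields converges so slowly.

We have not evaluated the infimum (2), nor decided whether RS landscapes suffice for it. We also give no explicit rate in part (ii). By analogy with other scale-invariant problems [13], we conjecture the Kosterlitz–Thouless form
$$\frac1{1-p}-\alpha_c(p)=\exp\Big(-\Theta\big((p-p_0)^{-1/2}\big)\Big).$$

## Appendix: From vanishing energy to satisfiability

**Proposition.** *If $0<\epsilon<1$ and $e(\epsilon,\Delta)=0$, then the formula with parameters $(\epsilon,\Delta')$ is satisfiable w.h.p. for every $\Delta'<\Delta$.*

*Proof.* Start with the 2-clauses, and let the 3-clauses arrive at rate one until time $T=\Delta N$. Let $\tau$ be the first time at which the formula is unsatisfiable, capped at $T$. Let $b_t$ be the fraction of literals that are false in all solutions at time $t$, with $b_t=0$ if there is no solution.

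**Step 1.** We claim that, uniformly for $t<T$,
$$\mathbb Eb_t\le K\,\mathbb Eb_t^3+KN^{-1}P(\tau>t)+e^{-cN}.\tag{20}$$
Choose a random literal and explore everything it implies through 2-clauses. Reveal all clauses containing the negation of an implied literal. Suppose that $k$ variables are implied and $j$ 3-clauses are revealed. The exploration is subcritical, so $k+j$ has a uniformly exponential tail.

Call the exploration irregular if it implies two complementary literals, or if a revealed 3-clause meets the $k$ variables twice. For small $\delta>0$, we have $\mathbb E[(1+\delta)^{k+j};\text{irregular}]=O(1/N)$.

The clauses avoiding the $k$ variables form an unconditioned Poisson formula $G_k$, which is satisfiable whenever the whole formula is. In the regular case, making the implied literals true leaves $G_k$ together with $j$ uniform 2-clauses. Let $G_{k,i}$ be $G_k$ with the first $i$ of them. Then
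$$\mathbb Eb_t\le\mathbb E\Big[\mathbf 1_{\rm irregular}\,P(G_k\text{ is satisfiable})+\sum_{i<j}\mathbb E\,b(G_{k,i})^2\Big].$$

View $G_{k,i}$ as a formula on $N$ variables in which a random $k$-set is isolated. Its density with respect to the original formula is at most
$$\Big(\frac{I}{\mathbb EI}\Big)^k\Big(\frac{Q}{(1-k/N)^2\,\mathbb EQ}\Big)^i,$$
where $I$ counts isolated variables and $Q$ counts 2-clauses. Both counts concentrate exponentially at scale $N$. So, outside an event of probability $e^{-cN}$, we have $k+j\le c'N$ for a small constant $c'$, and the density is at most $(1+\delta)^{k+i}$.

Summing against the exponential tail gives (20) with $b_t^2$ in place of $b_t^3$. The inequality $Kb^2\le b/2+K^2b^3/2$ completes the step.

**Step 2.** Write $\mathrm{Ent}\,f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. Wu's inequality [14] for a bounded functional $Y$ of a Poisson process with intensity $\nu$ states that
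$$\mathrm{Ent}\,e^Y\le\mathbb E\int e^Y\psi(D_xY)\,\nu(dx),\qquad\psi(u)=ue^u-e^u+1,$$
where $D_xY$ is the change in $Y$ caused by adding the point $x$. For $u\le0$ we have $\psi(u)\le\min(1,u^2)$.

Take $Y=s\tau$. A random extra clause lowers $\tau$ by more than $r$ with probability at most $b_{\tau-r}^2$. Hence
$$\mathrm{Ent}\,e^{s\tau}\le KNs^2\int_0^Te^{st}\,\mathbb E\big[b_t^2\min(\tau-t,1/s)\big]\,dt .$$
Given a satisfiable formula at time $t$, the mean of $\tau-t$ is at most $b_t^{-3}$. The expectation inside the integral is therefore at most $s^{-2/3}\,\mathbb Eb_t$.

Since $b_t^3$ is the rate at which satisfiability is lost, $\int_0^Te^{st}\,\mathbb Eb_t^3\,dt\le\mathbb Ee^{s\tau}$. So, for $s$ below a small constant, (20) gives
$$\mathrm{Ent}\,e^{s\tau}\le KNs^{4/3}\,\mathbb Ee^{s\tau}.$$
This bounds the derivative of $s^{-1}\log\mathbb Ee^{s\tau}$ by $KNs^{-2/3}$. Integrating,
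$$s^{-1}\log\mathbb Ee^{s\tau}\le\mathbb E\tau+KNs^{1/3}.\tag{21}$$

**Step 3.** Since $e(\epsilon,\Delta)=0$, there is $r=o(N)$ with $P(E_{GS}\le r)\ge\frac12$. Counting the sets of clauses that could be deleted gives
$$\tfrac12\le P(\tau=T)\sum_{j\le r}\frac{(KN)^j}{j!}.$$
Thus $P(\tau=T)\ge e^{-o(N)}$. Insert this in (21), and let first $N\to\infty$ and then $s\to0$. We obtain $\mathbb E\tau=T-o(N)$. As $\tau\le T$, it follows that $\tau>\Delta'N$ w.h.p. ∎
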